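# Kolmogorov-Arnold Sieves in Polynomial Time: a Sharp Low-Degree Threshold for Root-n Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free rates for Kolmogorov-Arnold Networks (KANs), and the semiparametric inference built on them, concern global optimizers of nonconvex criteria. We ask how much of this inference survives in polynomial time. The nuisance functions are sums of a fixed number of KANs of any fixed depth and width, with $m\ge3$ bounded derivatives on every edge. Each KAN reads $k$ unknown covariates out of polynomially many. Put $\kappa=k+(m-1)/2$. For bounded, geometrically mixing data with bounded $k$-variate covariate densities, a semidefinite sieve gives a polynomial-time $o_P(n^{-1/4})$ regression rate and root-$n$ inference in the partially linear model whenever $\kappa<2m^2$. Otherwise it estimates the linear coefficient at the rate $n^{-2m^2/(2m^2+\kappa)}$, up to logarithms. With independent data and an unrestricted treatment equation, the threshold is the same and the rate beyond it is $n^{-m^2/\kappa}$. We prove lower bounds with the same exponents for all estimators that are polynomials of degree $n^{o(1)}$ in the outcomes and treatments. For $m=4$, the accuracy order of cubic splines, the threshold lies between $k=30$ and $k=31$.

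**Keywords:** Double/debiased machine learning, Kolmogorov-Arnold networks, low-degree polynomials, semidefinite programming, sieve estimation, time series.
**JEL classification:** C14, C32, C45, C63.

## 1 Introduction

The standard route to inference on a treatment coefficient requires nuisance estimates with error $o_P(n^{-1/4})$. For an unrestricted function of $k$ variables with $m$ derivatives, such estimates exist only when $k<2m$ (Stone, 1982). Compositional structure promises to remove this restriction. Abdurahman (2026) places the KANs of Liu et al. (2024) in the sieve framework of Chen and Shen (1998), with targets

$$f_0(x)=\sum_{i=1}^{s_0}\Phi_i\Big(\sum_{j\in J_i}\phi_{ij}(x_j)\Big).\tag{1}$$

That paper states a dimension-free $o_P(n^{-1/4})$ rate and applies it to partially linear regression and Double/Debiased Machine Learning (DML). Its estimator is a global optimizer over a nonconvex set whose dimension grows like a power of $n$. This leaves open whether a computable procedure supports the same inference.

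We show that the answer is governed by

$$\kappa=k+\frac{m-1}{2},\qquad \rho=\frac{m^2}{2m^2+\kappa},\tag{2}$$

where $k$ bounds the number of covariates in each summand. The summands may be KANs of any fixed size, with $m\ge3$. Under the boundedness, density and mixing assumptions of Section 2.3, polynomial-time estimators attain the following errors.

| Estimand | $\kappa<2m^2$ | $\kappa\ge2m^2$, up to logarithms |
|---|---|---|
| Regression function | $o_P(n^{-1/4})$ | $n^{-\rho}$ |
| Linear coefficient, both nuisances compositional | root-$n$ | $n^{-2\rho}$ |
| Linear coefficient, treatment equation unrestricted (independent data) | root-$n$ | $n^{-m^2/\kappa}$ |

No estimator that is a polynomial of degree $n^{o(1)}$ in the outcomes and treatments improves an exponent in the last column. This holds even for a single summand of (1) with known relevant covariates. In this sense, compositional structure replaces the condition $k<2m$ by $k+(m-1)/2<2m^2$.

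The exponent has a simple origin. On a cube of side $1/G$, every hidden node is within $O(G^{-m})$ of a polynomial, and the candidate polynomials can be enumerated. At that resolution an edge function has about $L=G^{m-1}$ free values on the cube, so fitting all cubes separately costs $G^kL$ parameters. However, many cubes see the same portion of the edge function. The noise in an inner product between two cubes grows only like $\sqrt L$. A semidefinite constraint exploits all these comparisons at once and lowers the cost to $G^k\sqrt L=G^\kappa$. For the lower bound we construct superpolynomially many KANs whose pairwise correlations are at most about $G^{-\kappa}$.

The results have three limits. The lower bounds are unconditional, but they concern low-degree polynomials and not all polynomial-time algorithms. Our estimators are not themselves low-degree polynomials, and their running times have very large exponents. For $\kappa<2m^2$ we do not determine the best rate for the regression function itself.

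### 1.1 Related Literature

Horowitz and Mammen (2007) obtain the rate $n^{-m/(2m+1)}$ for nested sums of univariate functions. Schmidt-Hieber (2020) treats general compositions, and Liu, Chatzi and Lai (2025) treat spline KANs. These rates require a nonconvex problem to be solved to near optimality. Ni et al. (2026) prove a curse of dimensionality for KANs approximating Sobolev balls. Our targets are exact KANs, so that obstruction does not arise.

Juditsky et al. (2009) introduce the reduction of a composite function to local models, which is our starting point. The exponent $m^2/(2m^2+k+m-1)$ appears in their sup-norm analysis and corresponds to the cube-by-cube count above. Our exponent $\rho$ is strictly larger.

Trading accuracy for computation by convex relaxation follows Chandrasekaran and Jordan (2013) and Barak and Moitra (2016). Our constraint adapts the relaxation for sparse principal components of d'Aspremont et al. (2007) and its entrywise noise bound in Berthet and Rigollet (2013). Low-degree bounds are a standard form of evidence for computational hardness (Kunisky et al., 2019; Schramm and Wein, 2022), though they do not imply hardness in general (Buhai et al., 2025). Their link to pairwise correlations is developed by Brennan et al. (2021). Gaps for index models, such as those of Damian et al. (2024), arise as the dimension grows. Here the gap occurs in fixed dimension.

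For inference we use the orthogonal score of Chernozhukov et al. (2018), with a gap between samples as in Semenova et al. (2023). We also use balancing weights as in Hirshberg and Wager (2021) and Gu et al. (2026). The random bumps in our lower bound follow Robins et al. (2009), who place them in known coordinates. Our contributions are the relaxation of deep KANs, the nearly orthogonal family, and the common exponent they produce.

Section 2 defines the sieve. Section 3 states the theorems, Section 4 evaluates the threshold, and Section 5 concludes. Proofs are in the Appendix.

## 2 Semidefinite Kolmogorov-Arnold Sieves

Fix integers $m\ge3$, $k\ge2$, $K\ge k+2$, $s_0\ge1$ and a constant $B\ge2$. Positive constants $c,C$ depend only on these unless stated otherwise, and $n$ is large. We write $a\lesssim b$ if $a\le Cb\log^Cn$, and $\tilde O_P$ also hides logarithms. The norm $\|\cdot\|$ is the $L^2$ norm under the law of $X_t\in[0,1]^d$. We put $\langle a,b\rangle_n=n^{-1}\sum_ta_tb_t$, with norm $\|\cdot\|_n$, and identify a function with its sample values.

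**Definition 1 (Target Class):** A $k$-input KAN is a directed acyclic graph with at most $K$ nodes. The input nodes carry $z_j=x_j$ for $j\le k$. Every other node carries $z_v=\sum_{u\to v}\phi_{uv}(z_u)$, and one of these is the output. Each $\phi_{uv}\in C^m(\mathbb R)$ satisfies $\max_{p\le m}\|\phi_{uv}^{(p)}\|_\infty\le B$. The class $\mathcal F$ consists of the sums $\sum_{i\le s_0}f_i(x_{J_i})$ of such KANs, where $|J_i|=k$.

The graphs and the sets $J_i$ are unknown. Model (1), with $s_0$ and $|J_i|$ bounded, is the case of depth two.

### 2.1 Sieve Extremum Estimator

The estimator $\hat f$ minimizes $\|Y-f\|_n^2$, to within $1/n$, over the sieve $\mathcal K_n$ defined below. For dependent data we first keep every $\lceil\log^2n\rceil$-th observation and tune the sieve to the reduced sample size. We consider three models.

**Example 1 (Nonparametric Regression):** $E[Y_t|X_t]=f_0(X_t)$ with $f_0\in\mathcal F$.

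**Example 2 (Partially Linear Regression):** For $g_0,\eta_0\in\mathcal F$,

$$Y_t=\alpha_0D_t+g_0(X_t)+U_t,\qquad D_t=\eta_0(X_t)+V_t,$$

where $E[U_t|D_t,X_t]=0$ and $E[V_t|X_t]=0$.

**Example 3 (Unrestricted Treatment Equation):** The same model holds with $g_0\in\mathcal F$ and $\eta_0$ arbitrary. This corresponds to the first example of Abdurahman (2026).

### 2.2 Sieve Architecture

Let $N\in[n^2,2n^2)$ be a power of two, and let $\Gamma=\{0,1/N,\dots,1-1/N\}^k$. Write $[x]$ for $x$ rounded down to $\Gamma$.

For a power of two $G$, divide $[0,1)^k$ into $G^k$ cubic *cells*, each with a rescaled coordinate $y\in[0,1)^k$. A polynomial in $y$ is *admissible* if it has degree below $m$ and integer coefficients of absolute value at most $N$. Given at most $K$ admissible polynomials $P_v$ and real thresholds $a_v,a'_v$, an *elementary set* in the cell $Q$ is

$$E=\{x\in\Gamma\cap Q:\ P_v(y)\ge a_v\ \text{ and }\ \operatorname{frac}P_v(y)\ge a_v'\ \text{ for all }v\},$$

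where $\operatorname{frac}$ is the fractional part. A *label* $\lambda=(Q,E,P)$ consists of a cell, an elementary set in it, and an admissible polynomial. There are $n^{O(1)}$ labels.

For a power of two $L$ and $0\le\ell<L$, define

$$S_{\lambda\ell}=\{x\in E:\ \lfloor P(y)\rfloor=\ell,\ \ L\le\max(1,|\nabla P(y)|_\infty)<2L\}.$$

A matrix $\Theta=(\Theta_{\lambda\ell})$ represents the function $g_\Theta=\sum_{\lambda,\ell}\Theta_{\lambda\ell}\mathbf 1_{S_{\lambda\ell}}$. Put

$$\pi_{\lambda\lambda'}=G^{-k}\big(\mathbf 1\{Q=Q'\}+L^{-1/2}\big),$$

and define the norm

$$\Omega_{G,L}(\Theta)=\min\left\{\frac12\sum_{\lambda,\lambda'}\pi_{\lambda\lambda'}|W_{\lambda\lambda'}|+\frac12\operatorname{tr}W'\ :\ \begin{pmatrix}W&\Theta\\ \Theta^\top&W'\end{pmatrix}\succeq0\right\}.\tag{3}$$

Let $\mathcal B$ be the set of sums $\sum_{G,L}g_{\Theta_{G,L}}$ with $\sum_{G,L}\Omega_{G,L}(\Theta_{G,L})\le1$. The sums run over powers of two with $G_0<G\le G_n$ and $1\le L\le C_0G^{m-1}$. The set $\mathcal B$ is compact, convex and symmetric.

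Let $H$ be the space of piecewise polynomials of degree below $8k$ on cubes of side $1/\lceil n^{1/(4k)}\rceil$. Its dimension is $O(n^{1/4})$. The sieve is

$$\mathcal K_n=\Big\{\sum_{i=1}^{2s_0}g_i([x_{J_i}]):\ |J_i|=k,\ \ g_i\in H+\Delta_n\mathcal B,\ \ \max_\Gamma|g_i|\le C_0\Big\}.\tag{4}$$

We write $\mathcal H_n=\mathcal K_n-\mathcal K_n$. This set is uniformly bounded, symmetric and star-shaped about zero.

When $d=n^{O(1)}$, there are polynomially many choices of the sets $J_i$. For each choice, least squares over (4) is a convex quadratic problem with polynomially many linear and semidefinite constraints of polynomial size. Its feasible set lies between two balls whose radii have polynomially bounded logarithms. An interior point has zero coefficients and small multiples of the identity for $W$ and $W'$. The ellipsoid method therefore computes $\hat f$ in polynomial time (Grötschel et al., 1988).

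### 2.3 Key Parameters and Model Assumptions

Let $C_0$ be a sufficiently large constant and put $\bar\kappa=\max(\kappa,m)$. Let $G_0$ be the largest power of two with $G_0^{8km^2}\le n$. Let $G_n$ be the largest power of two with

$$G_n^{2m^2+\bar\kappa}\le n\quad\text{(standard tuning)},\qquad\text{or}\qquad G_n^{\bar\kappa}\le n\quad\text{(fine tuning)}.$$

With the sum taken over powers of two, set

$$\Delta_n=\log^2n\sum_{G_0<G\le G_n}G^{\bar\kappa/2-m^2},\qquad b_n=G_n^{-m^2}+\frac1n,\qquad \tau_n=n^{-3/4}+\frac{\Delta_n}{\sqrt n}.$$

If $\kappa<2m^2$, the sum is dominated by its first term. Otherwise its last term is the largest. This gives

$$\begin{array}{l|cc}&\kappa<2m^2&\kappa\ge2m^2\\ \hline \text{standard tuning: }\ \tau_n+b_n^2&\le n^{-1/2-c}&\lesssim n^{-2\rho}\\ \text{fine tuning: }\ \tau_n+b_n&\le n^{-1/2-c}&\lesssim n^{-m^2/\kappa}\end{array}\tag{5}$$

The law of the data may depend on $n$, subject to the following assumptions.

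**C.1:** The observations are strictly stationary and $\beta$-mixing, with $\beta(j)\le Be^{-j/B}$.

**C.2:** $k\le d\le n^B$, and any $k$ coordinates of $X_t$ have a joint density bounded above by $B$.

**C.3:** $|Y_t|\le B$. In Examples 2 and 3, also $|D_t|\le B$, $|\alpha_0|\le1$, $EV_t^2\ge1/B$ and $E[U_t^2|D_t,X_t]\ge1/B$.

The densities need not be known, smooth or bounded below. No monotonicity or identification condition is placed on the edges. Unlike Abdurahman (2026), we do not allow polynomial mixing or a growing $s_0$.

## 3 Theoretical Results

### 3.1 Convergence Rates

**Theorem 1 (Approximation Error):** Under either tuning, every $f\in\mathcal F+\mathcal F$ has an approximation $f^*\in\mathcal K_n$ with $\|f^*-f\|_\infty\le Cb_n$.

The proof splits the network into scales. At each scale it separates an oscillating profile, shared between cells, from local factors drawn from the list of labels. Depth affects only the constants and the length of that list.

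**Theorem 2 (Complexity Bound):** Let $X_1,\dots,X_n$ be i.i.d. and satisfy **C.2**, and let $\zeta\in\mathbb R^n$ be random. Given the covariates and $\zeta$, let $U_1,\dots,U_n$ be independent, centered and bounded by a constant. Under either tuning, for every fixed $b>0$,

$$E\sup_{h\in\mathcal H_n+\mathbb R\zeta}\big\{b\langle U,h\rangle_n-\|h\|_n^2\big\}\lesssim\tau_n .$$

The left side is an offset complexity in the sense of Liang et al. (2015). Together the two theorems give the rate.

**Theorem 3 (Convergence Rate):** Under **C.1–C.3**, suppose that $E[Y_t|X_t]=f_0(X_t)$ with $f_0\in\mathcal F+\mathcal F$. With standard tuning,

$$E\|\hat f-f_0\|^2\le n^{-1/2-c}\ \text{ if }\kappa<2m^2,\qquad E\|\hat f-f_0\|^2\lesssim n^{-2\rho}\ \text{ if }\kappa\ge2m^2 .$$

### 3.2 Double/Debiased Machine Learning

In Example 2, put $l_0=\alpha_0\eta_0+g_0\in\mathcal F+\mathcal F$, which is the regression of $Y$ on $X$. Compute sieve estimates $\hat l$ and $\hat\eta$ from the first $n_1=\lceil n/\log n\rceil$ observations, and set

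$$\hat\alpha=\frac{\sum_{t>2n_1}(D_t-\hat\eta(X_t))(Y_t-\hat l(X_t))}{\sum_{t>2n_1}(D_t-\hat\eta(X_t))^2}.$$

**Theorem 4 (DML in Polynomial Time):** Consider Example 2 under **C.1–C.3**. If $\kappa\ge2m^2$, then $\hat\alpha-\alpha_0=\tilde O_P(n^{-2\rho})$. If $\kappa<2m^2$, then $\hat\alpha-\alpha_0=O_P(n^{-1/2})$. In that case, provided $\sigma_n$ is bounded away from zero,

$$\frac{\sqrt n(\hat\alpha-\alpha_0)}{\sigma_n}\rightsquigarrow N(0,1),\qquad\sigma_n^2=\frac{\sum_{j\in\mathbb Z}\operatorname{Cov}(U_0V_0,U_jV_j)}{(EV_0^2)^2}.$$

In Example 3, $\eta_0$ cannot be estimated at any uniform rate, so we use balancing weights. With fine tuning, let $(\tilde\alpha,\tilde g)$ minimize $\|Y-\alpha D-g\|_n^2$ over $[-1,1]\times\mathcal K_n$ to within $1/n$. Put $t_n=\tau_n\log^{C_1}n$ for a large constant $C_1$. Using only the treatments and covariates, find $w\in\mathbb R^n$ such that

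$$\langle w,D\rangle_n=1,\qquad\max_t|w_t|\le C_0,\qquad\langle w,h\rangle_n\le\|h\|_n^2+t_n\ \text{ for all }h\in\mathcal H_n.\tag{6}$$

Set $\check\alpha=\langle w,Y-\tilde g\rangle_n$, or $\check\alpha=0$ if no weights are found.

**Theorem 5 (Unrestricted Treatment Equation):** Consider Example 3 with i.i.d. data under **C.2–C.3**. The estimator $\check\alpha$ is computable in polynomial time. If $\kappa\ge2m^2$, then $\check\alpha-\alpha_0=\tilde O_P(n^{-m^2/\kappa})$. If $\kappa<2m^2$, then

$$\frac{\sqrt n(\check\alpha-\alpha_0)}{\check\sigma}\rightsquigarrow N(0,1),\qquad\check\sigma^2=\frac1n\sum_tw_t^2\big(Y_t-\tilde\alpha D_t-\tilde g(X_t)\big)^2\le C.$$

### 3.3 Lower Bounds

An estimator has *degree $R$* if it is a polynomial of degree at most $R$ in the outcomes and treatments. Its coefficients may be arbitrary measurable functions of all the covariates and, in Example 1, of the evaluation point. Linear smoothers have degree one.

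**Theorem 6 (Low-Degree Lower Bounds):** For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$, every estimator of degree $n^{c_\varepsilon}$ has worst-case root mean squared error at least

$$n^{-\rho-\varepsilon}\ \text{ in Example 1},\qquad n^{-2\rho-\varepsilon}\ \text{ in Example 2},\qquad n^{-m^2/\kappa-\varepsilon}\ \text{ in Example 3}.$$

This holds already over i.i.d. laws satisfying **C.1–C.3**, with $X_t$ uniform on $[0,1]^k$, with $D_t,Y_t\in\{-1,1\}$, and with unknown functions of the form $\Phi(\sum_j\phi(x_j))$.

Since $\rho<1/4$ and $m^2/\kappa<1/2$ are both equivalent to $\kappa>2m^2$, the threshold of Theorems 3–5 is the low-degree threshold. The obstruction is not a lack of information. The hard functions in Examples 1 and 2 lie in the model of Horowitz and Mammen (2007), where unrestricted computation gives the rate $n^{-m/(2m+1)}$ for every $k$.

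## 4 Implied Thresholds

The table gives the largest $k$ for which each condition yields an $o_P(n^{-1/4})$ rate.

| Smoothness $m$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Unrestricted smooth functions, $k<2m$ | 5 | 7 | 9 | 11 |
| KANs in polynomial time, $\kappa<2m^2$ | 16 | 30 | 47 | 69 |

For $m=4$ and $k=100$, the exponents for $\alpha_0$ are about $0.24$ in Example 2 and $0.16$ in Example 3. Structure in the treatment equation therefore improves the rate beyond the threshold, but does not move the threshold. The boundary $\kappa=2m^2$ occurs only for odd $m$, and there we obtain $n^{-1/2}$ up to logarithms.

## 5 Conclusion

Under our assumptions, sparse KANs of any fixed size support root-$n$ inference in polynomial time when $k+(m-1)/2<2m^2$. Beyond that point, the semidefinite sieve attains exponents that low-degree estimators cannot improve. It remains open to derive the same lower bounds for all efficient algorithms from a standard hardness assumption, and to find the best efficient regression rate below the threshold.

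## A Appendix

We use the following published results.

- **Near-critical values** (Yomdin, 1983). For a polynomial $P$ of degree at most $m$, the values of $P$ on $\{y\in[0,1]^k:|\nabla P(y)|\le L\}$ are covered by $C(k,m)$ intervals of length $L$.
- **Hypercontractivity** (O'Donnell, 2014). A polynomial $T$ of degree $r$ in independent uniform signs or Gaussians satisfies $\|T\|_{L^q}\le(q-1)^{r/2}\|T\|_{L^2}$ for $q\ge2$.
- **Contraction** (Meir and Zhang, 2003). For uniform signs $\sigma_t$, a $b$-Lipschitz function $\varphi$ and any functional $A$, $E\sup_h\{A(h)+\sum\sigma_t\varphi(h_t)\}\le E\sup_h\{A(h)+b\sum\sigma_th_t\}$.
- **Blocking** (Yu, 1994). The joint law of $r$ blocks at mutual distance at least $j$ is within $r\beta(j)$ in total variation of the product of their laws.
- **Van der Corput's lemma** (Stein, 1993, Chapter VIII). If $|\psi''|\ge\lambda$ on an interval, then $|\int e^{i\psi}a|\le C\lambda^{-1/2}(\|a\|_\infty+\|a'\|_{L^1})$ on that interval.

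### A.1 Proofs of the Upper Bounds

**Proof of Theorem 1:** It suffices to approximate one $k$-input KAN $f$.

*Step 1: Decomposition into scales.* Fix a real Schwartz function $\chi$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. For a power of two $G$, put $\omega=G^m$ and $\phi^G=\phi*(\omega\chi(\omega\,\cdot))$. Taylor's formula gives $\|\phi^G-\phi\|_\infty\le C\omega^{-m}$. The function $\phi^G$ is entire, and Bernstein's inequality for band-limited functions gives

$$\|(\phi^G)^{(p)}\|_\infty\le C\omega^{\max(p-m,0)}\qquad(p\ge0),\tag{7}$$

with $C$ independent of $p$.

Let $f^G$ be the network with edges $\phi_{uv}^G$. Then $\|f^G-f\|_\infty\le CG^{-m^2}$. By (7) and the chain rule, the derivatives of $f^{G_0}$ of order $8k$ are $O(G_0^{8km})=O(n)$. Piecewise Taylor expansion therefore gives $h_0\in H$ with $\|h_0-f^{G_0}\|_\infty\le C/n$. We will show that, on $\Gamma$,

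$$f^G-f^{G/2}\in C(\log n)\,G^{\bar\kappa/2-m^2}\,\mathcal B\qquad(G_0<G\le G_n).\tag{8}$$

Then $h_0+f^{G_n}-f^{G_0}$ lies in $H+\Delta_n\mathcal B$, is bounded by $C_0$, and is within $Cb_n$ of $f$. Rounding the argument costs $C/N$, so the theorem follows.

To prove (8), interpolate linearly between the edges $\phi_{uv}^{G/2}$ and $\phi_{uv}^G$. The interpolated edges satisfy (7). The derivative of the output along the interpolation is

$$\sum_{u\to v}\psi_{uv}(z_u)M_v,\qquad\psi_{uv}=\phi_{uv}^G-\phi_{uv}^{G/2}.$$

Here $z_u$ is a node of the interpolated network. The factor $M_v$ is a sum, over paths from $v$ to the output, of products of edge derivatives. Bernstein's inequality gives $\|\psi_{uv}^{(p)}\|_\infty\le C\omega^{p-m}$ for all $p\ge0$. Since $\mathcal B$ is closed and convex, it is enough to prove (8) for one term $\psi(z_u)M_v$.

*Step 2: Structure on one cell.* All nodes have bounded $C^m$ norm as functions of $x$. Fix a cell. Let $P_v$ be the Taylor polynomial of degree $m-1$ of $y\mapsto\omega z_v$ at zero, with coefficients rounded to integers, and put $r_v=\omega z_v-P_v$. Then

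$$|r_v|\le C,\qquad|\nabla P_v|\le CG^{m-1}.$$

The coefficients of $P_v$ are $O(\omega)=O(n)$, so $P_v$ is admissible. For input nodes, $r_v=0$.

For a function $h$ on the grid points of the cell, let $|h|_*$ be the least value of $\sum|a_E|$ over representations $h=\sum a_E\mathbf 1_E$ by elementary sets of these $P_v$. It is finite because the input nodes supply all orthants. It has three properties.

(a) $|hh'|_*\le|h|_*|h'|_*$, since these elementary sets are closed under intersection.

(b) $|\operatorname{frac}P_v|_*\le1$. Moreover, $|\varphi(P_v)|_*$ is at most the supremum of $|\varphi|$ plus the total variation of $\varphi$ on the range of $P_v$. Both follow by summing over superlevel sets.

(c) A polynomial in $y$ of bounded degree that is bounded on $[0,1]^k$ has bounded norm. Indeed, its coefficients are bounded, and (a) and (b) apply to the coordinates.

We prove by induction along the graph that $|r_v|_*\le C$. Suppose this holds at $u$, and let $\phi$ be an interpolated edge leaving $u$. The range of $P_u/\omega$ has length at most $C/G$. By (b) and (7),

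$$|\phi^{(p)}(P_u/\omega)|_*\le C\omega^{p-1}\qquad(p\ge1).$$

Expand $\phi$ and $\phi'$ in Taylor series about $P_u/\omega$, with increment $r_u/\omega$. By (a),

$$|\omega\phi(z_u)-\omega\phi(P_u/\omega)|_*+|\phi'(z_u)|_*\le C\sum_{p\ge0}\frac{|r_u|_*^p}{p!}\le C.\tag{9}$$

Let $T$ be the Taylor polynomial of degree $m-1$ of $\phi$ at $P_u(0)/\omega$. On the range of $P_u/\omega$, the function $\omega(\phi-T)$ is $O(1)$ and its derivative is $O(G)$, so its total variation is $O(1)$. Thus $\omega\phi(z_u)$ differs from the polynomial $\omega T(P_u/\omega)$ by a function of bounded norm $|\cdot|_*$. This difference is also bounded on the whole cell.

Summing over the edges into $v$ shows that $r_v$ is such a function plus a polynomial of degree at most $m^2$. That polynomial is bounded on the cell because $r_v$ is. Property (c) completes the induction. By (9) and (a), we also have $|M_v|_*\le C$.

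*Step 3: Pooling the cells.* Expand $\psi$ about $\lfloor P_u\rfloor/\omega$:

$$\psi(z_u)M_v=\sum_{p\ge0}\xi_p(\lfloor P_u\rfloor)\,h_p,\qquad\xi_p(i)=\frac{\psi^{(p)}(i/\omega)}{\omega^{p}},\qquad h_p=\frac{(\operatorname{frac}P_u+r_u)^pM_v}{p!}.$$

The sequence $\xi_p$ is *the same in every cell*, and $|\xi_p|\le C\omega^{-m}$. In each cell, $|h_p|_*\le A_p:=C^{p+1}/p!$.

Fix $p$. Split each cell according to the power of two $L$ with $L\le\max(1,|\nabla P_u|_\infty)<2L$, and the integer $j$ with $jL\le P_u<(j+1)L$. Only values $L\le C_0G^{m-1}$ occur.

Fix $L$, and let $n_j$ be the number of cells in which $j$ occurs. At most $C\omega/L$ values of $j$ occur in total. By Yomdin's theorem, at most $C$ occur in any one cell. Hence

$$\sum_jn_j\le CG^k,\qquad\sum_j\sqrt{n_j}\le C\sqrt{\omega G^k/L}.\tag{10}$$

In each cell, expand $h_p$ in elementary sets $E$, and use the labels $(Q,E,P_u-jL)$. The piece indexed by $(p,L,j)$ is then $g_\Theta$ with $\Theta=a\xi^\top$, where $\xi=(\xi_p(jL+\ell))_{0\le\ell<L}$. The vector $a$ is supported on the labels of $n_j$ cells and has $\ell^1$ mass at most $A_p$ in each. Taking $W=taa^\top$ and $W'=\xi\xi^\top/t$ in (3), and optimizing over $t>0$, gives

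$$\Omega_{G,L}(a\xi^\top)\le\|\xi\|_2\Big(\sum\pi_{\lambda\lambda'}|a_\lambda a_{\lambda'}|\Big)^{1/2}\le CA_p\,\omega^{-m}\sqrt{L/G^k}\,\big(\sqrt{n_j}+L^{-1/4}n_j\big).$$

By (10), the sum over $j$ is at most

$$CA_p\,\omega^{-m}\big(\sqrt\omega+L^{1/4}G^{k/2}\big)\le CA_pG^{\bar\kappa/2-m^2}.$$

Summing over $p$ and the $O(\log n)$ values of $L$ proves (8). ∎

**Proof of Theorem 2:** The supremum is convex in each $U_t$. Up to a change in $b$, Jensen's inequality lets us replace $U$ first by uniform signs and then by a standard Gaussian vector $\gamma$.

*Step 1: Counts.* Fix $J$, $G$ and $L$. We claim that

$$\Pr([X_{t,J}]\in S_{\lambda\ell})\le CG^{-k}/L.\tag{11}$$

For $L=1$ this is immediate from **C.2**. For $L>1$, each point of $S_{\lambda\ell}$ has $|\partial_iP|\ge L$ for some $i$. On a line parallel to axis $i$, the set $\{|\partial_iP|\ge L,\ \lfloor P\rfloor=\ell\}$ consists of at most $C$ intervals of length at most $1/L$ in the coordinate $y_i$. As $GL\le N$, they contain at most $CN/(GL)$ grid points. Summing over lines and over $i$ proves (11).

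Put $\mu=nG^{-k}$. Under either tuning, $\mu\ge G^{(m-1)/2}\ge c\sqrt L$. Let $N_Q$ and $N_{\lambda\ell}$ count the observations in $Q$ and $S_{\lambda\ell}$. Bernstein's inequality for bounded sums shows that, with probability at least $1-n^{-A}$ for any fixed $A$,

$$N_Q\lesssim\mu,\qquad N_{\lambda\ell}\lesssim1+\mu/L.$$

Now let $\lambda,\lambda'$ belong to different cells $Q,Q'$. Condition on which observations fall in $Q$ and on their values. The cell $Q$ has probability at most $1/2$, since $G>G_0$. By (11), $\sum_\ell N_{\lambda\ell}N_{\lambda'\ell}$ is then a sum of independent terms, each at most $\max_\ell N_{\lambda\ell}$, with total mean at most $CN_Q\mu/L$. Bernstein's inequality gives

$$\sum_\ell N_{\lambda\ell}N_{\lambda'\ell}\lesssim\mu^2/L+1+\mu/L\lesssim\mu^2/L.$$

By a union bound, these inequalities hold for all $J,G,L$ and all labels outside an event of probability $1/n$. That event contributes $O(1/n)$, because the supremum is always at most $b^2\|\gamma\|_n^2/4$. From now on we condition on $\zeta$ and on covariates satisfying the inequalities.

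*Step 2: The dual norm.* Define $Z_\lambda\in\mathbb R^L$ by

$$Z_{\lambda\ell}=n^{-1/2}\sum_t\gamma_t\mathbf 1\{[X_{t,J}]\in S_{\lambda\ell}\}.$$

For different cells, $Z_\lambda^\top Z_{\lambda'}$ is centered with variance $n^{-2}\sum_\ell N_{\lambda\ell}N_{\lambda'\ell}\lesssim G^{-2k}/L$. For the same cell, its $L^2$ norm is at most $CN_Q/n\lesssim G^{-k}$.

Let $\varkappa^2$ be the maximum of $|Z_\lambda^\top Z_{\lambda'}|/\pi_{\lambda\lambda'}$ over all $J,G,L,\lambda,\lambda'$, and put $q=\lceil\log n\rceil$. The $L^q$ norm of a maximum of $n^{O(1)}$ variables is at most $C$ times their largest $L^q$ norm. Hypercontractivity therefore gives $\|\varkappa^2\|_{L^q}\lesssim1$.

Let $Z$ be the matrix with rows $Z_\lambda^\top$. Multiply the block matrix in (3) by $(Z^\top,-\varkappa I)$ on the left and by its transpose on the right. The trace is nonnegative, so

$$2\varkappa\operatorname{tr}(Z^\top\Theta)\le\operatorname{tr}(Z^\top WZ)+\varkappa^2\operatorname{tr}W'\le\varkappa^2\Big(\sum\pi_{\lambda\lambda'}|W_{\lambda\lambda'}|+\operatorname{tr}W'\Big).$$

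Thus $\operatorname{tr}(Z^\top\Theta)\le\varkappa\,\Omega_{G,L}(\Theta)$. It follows that the seminorm

$$\mathcal N(\gamma)=\max_J\sup_{g\in\mathcal B}\langle\gamma,g([X_J])\rangle_n$$

is at most $\varkappa/\sqrt n$, and $\|\mathcal N(\gamma)\|_{L^q}\lesssim n^{-1/2}$.

*Step 3: The linear part.* Fix the $4s_0$ coordinate sets used by an element of $\mathcal H_n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\zeta$ and the corresponding copies of $H$. Its rank is $O(n^{1/4})$. For every $h$ with these coordinate sets,

$$b\langle\gamma,h\rangle_n-\|h\|_n^2\le\frac{b^2}4\|\Pi\gamma\|_n^2+4s_0b\,\Delta_n\,\mathcal N(\gamma-\Pi\gamma).$$

The first term has $L^q$ norm $\lesssim n^{-3/4}$. Since $\Pi\gamma$ is centered and independent of $\gamma-\Pi\gamma$, Jensen's inequality gives $\|\mathcal N(\gamma-\Pi\gamma)\|_{L^q}\le\|\mathcal N(\gamma)\|_{L^q}$. Taking the maximum over the $n^{O(1)}$ choices of coordinate sets completes the proof. ∎

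**Proof of Theorem 3:** By blocking, the thinned sample is within $o(1/n)$ in total variation of an i.i.d. sample. The loss is bounded and thinning costs only logarithms, so we may assume independence.

Take $f^*$ from Theorem 1, and put $h=\hat f-f^*$ and $U_t=Y_t-f_0(X_t)$. Near optimality gives $\|h\|_n^2\le2\langle U,h\rangle_n+Cb_n\|h\|_n+1/n$. Hence

$$\|h\|_n^2\le\big\{8\langle U,h\rangle_n-\|h\|_n^2\big\}+Cb_n^2+4/n,\tag{12}$$

and Theorem 2 yields $E\|h\|_n^2\lesssim\tau_n+b_n^2$.

To pass to the population norm, let $\|\cdot\|_{n}'$ refer to an independent second sample. For any $g$,

$$\|g\|_n'^{\,2}-2\|g\|_n^2=\tfrac32\big(\|g\|_n'^{\,2}-\|g\|_n^2\big)-\tfrac12\big(\|g\|_n'^{\,2}+\|g\|_n^2\big).$$

Swapping paired observations at random, and then applying contraction, gives

$$E\sup_{g\in\mathcal H_n}\{\|g\|^2-2\|g\|_n^2\}\le E\sup_{g\in\mathcal H_n}\{3\langle\sigma,g^2\rangle_n-\|g\|_n^2\}\le E\sup_{g\in\mathcal H_n}\{C\langle\sigma,g\rangle_n-\|g\|_n^2\}.$$

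By Theorem 2 this is $\lesssim\tau_n$. Therefore $E\|\hat f-f_0\|^2\lesssim\tau_n+b_n^2$, and (5) applies. ∎

**Proof of Theorem 4:** By blocking, we may take the training and evaluation samples to be independent. Put $a=\hat\eta-\eta_0$ and $b=\alpha_0a-(\hat l-l_0)$, and let $\mathbb P_n$ average over $t>2n_1$. Then

$$\hat\alpha-\alpha_0=\frac{\mathbb P_n(UV-aU+bV-ab)}{\mathbb P_n(V-a)^2}.$$

Let $v=\|a\|^2+\|b\|^2$. By Theorem 3, $v=O_P(n^{-1/2-c})$ if $\kappa<2m^2$, and $v=\tilde O_P(n^{-2\rho})$ otherwise.

Given the training sample, $bV-aU$ is bounded and centered, and its autocovariance at lag $j\ge1$ is at most $C\min(v,\beta(j))$ in absolute value. Its average has variance at most $C(v\log n+1/n)/n$, so it is $o_P(n^{-1/2})$. Also $\mathbb P_n|ab|=O_P(v)$, and the denominator is $EV^2+o_P(1)$. Thus

$$\hat\alpha-\alpha_0=\mathbb P_n(UV)/EV^2+o_P(n^{-1/2})+O_P(v).$$

The leading term is $O_P(n^{-1/2})$, which gives both rates. For normality, use blocks of length $\lceil n^{1/3}\rceil$ separated by gaps of length $\lceil\log^2n\rceil$. The gaps contribute negligible variance, and the blocks may be taken independent. Each block sum is bounded by $Cn^{1/3}=o(\sqrt n)$, so Lindeberg's theorem applies. ∎

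**Proof of Theorem 5:** With probability tending to one, $\langle V,D\rangle_n\ge1/(2B)$. Put $w^*=V/\langle V,D\rangle_n$. Apply Theorem 2 to the noise $V$, and then Markov's inequality. With probability tending to one, $w^*$ satisfies (6) with $C_0/2$ and $t_n/2$ in place of $C_0$ and $t_n$.

The feasible set then contains a ball of inverse polynomial radius in the hyperplane $\langle w,D\rangle_n=1$. The last constraint can be checked, and a violation found, by maximizing a concave quadratic over each of the polynomially many convex pieces of $\mathcal H_n$. Accuracy $t_n/8$ suffices because of the slack. The ellipsoid method thus finds $w$ in polynomial time.

Let $g^*$ approximate $g_0$ as in Theorem 1. Put $a=\tilde\alpha-\alpha_0$, $h=\tilde g-g^*$ and $\delta_n=t_n+b_n$. Inequality (12) holds for $aD+h$. Theorem 2 with $\zeta=D$ gives $\|aD+h\|_n^2=O_P(\delta_n)$.

Applying (6) to $\pm\sqrt{\delta_n}\,h$ gives $|\langle w,h\rangle_n|\le C\sqrt{\delta_n}$. Hence

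$$a=\langle w,aD+h\rangle_n-\langle w,h\rangle_n=O_P(\sqrt{\delta_n}),$$

and so $\|h\|_n^2=O_P(\delta_n)$. Applying (6) again, now to $\pm h$, gives

$$\check\alpha-\alpha_0=\langle w,U\rangle_n-\langle w,h\rangle_n+\langle w,g_0-g^*\rangle_n=\langle w,U\rangle_n+O_P(\delta_n).$$

Given the treatments and covariates, the terms $w_tU_t$ are independent, centered and bounded. Their average variance is bounded below, because $\|w\|_n\ge1/B$. It differs from $\check\sigma^2$ by $o_P(1)$, since the fitted residuals converge to $U$ in $\|\cdot\|_n$. Lindeberg's theorem and (5) finish the proof. ∎

### A.2 Proof of the Lower Bounds

In this section $X$ is uniform on $[0,1]^k$. Fix a nonzero smooth function $\varphi_0$ supported in $(0,1)$, scaled so that $\varphi=\varphi_0^{(k)}$ satisfies $|\varphi|\le1$. Put $\bar\varphi=\int\varphi^2$.

**Lemma 1 (Nearly Orthogonal KANs):** Let $G$ be a large power of two, let $\omega=G^m$, and let $q\ge\log^3G$ be an integer. There are $M=\lceil e^{q/3}\rceil$ functions $h_i(x)=\Xi_i(\sum_j\phi_i(x_j))$ such that $|h_i|\le1$, $\|h_i\|^2\ge\bar\varphi/4$ and $\pm c\,\omega^{-m}h_i\in\mathcal F$. For $i\ne i'$ they satisfy

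$$|Eh_ih_{i'}|\le Cq^{5k+1}G^{-\kappa},\qquad|E(h_i^2-\bar\varphi)(h_{i'}^2-\bar\varphi)|\le Cq^{5k}\omega G^{-\kappa}.$$

**Proof:** *Step 1: Random inner functions.* Put $a=m-2\ge1$ and $G=2^{j_*}$. Fix a smooth $b:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and is supported in $(-1,2)$. With independent $\xi_{jl}$ uniform on $[0,1]$, define

$$w(x)=\frac1{3(j_*+1)}\sum_{j=0}^{j_*}2^{-ja}\sum_{l\in\mathbb Z}\xi_{jl}\,b(2^jx-l),\qquad\phi(x)=\frac1{3k}\int_0^x\exp\Big(\int_0^yw\Big)dy.$$

Then $0\le w\le1$, $\|w\|_{C^a}\le C$ and $\|\phi\|_{C^m[0,1]}\le C$. Also $1/(3k)\le\phi'<1/k$ and $\phi''/\phi'=w$. Let $(\tilde w,\tilde\phi)$ be an independent copy, and put $v=w-\tilde w$.

*Step 2: Sublevel sets.* We use the moment method for occupation measures, in the spirit of Berman (1973). Fix $\tilde w$, a level $y$ and $\delta\in[G^{-a},1]$. Take points $0=x_0<x_1<\dots<x_q\le1$, with gaps $H_i=x_i-x_{i-1}$.

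When $H_i\ge2/G$, choose $j\le j_*$ with $H_i/4<2^{-j}\le H_i/2$, and let $l=\lfloor2^jx_i\rfloor$. The bump $b(2^jx-l)$ equals one at $x_i$ and vanishes at all earlier points. Condition on the coefficients not chosen in this way, and reveal the chosen ones in order. The $i$-th enters $v(x_i)$ with slope at least $cH_i^a/\log G$, and later ones do not enter it. Therefore

$$\Pr\big(|v(x_i)-y|\le\delta\text{ for }1\le i\le q\big)\le\prod_{i=1}^q\min\Big(1,\frac{C\delta\log G}{H_i^a}\Big).$$

The factors with $H_i<2/G$ equal one when $C$ is large. Each factor has integral at most $C\delta^{1/a}\log^2G$ over $H_i\in[0,1]$. The Lebesgue measure of $\{|v-y|\le\delta\}$ thus has $q$-th moment at most $q!\,(C\delta^{1/a}\log^2G)^q$.

Let $\mathcal Y$ consist of the numbers $\pm2^{-i}$ with $G^{-a}\le2^{-i}\le1$. Apply Markov's inequality and a union bound over levels and dyadic $\delta$. Outside an event of probability $Ce^{-q}\log^2G$,

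$$\operatorname{Leb}\{x\in[0,1]:|v(x)-y|\le\delta\}\le2q^2\delta^{1/a}\quad\text{for all }y\in\mathcal Y\cup\{0\},\ \delta\ge G^{-a}.\tag{13}$$

Assume (13) from now on.

*Step 3: Level crossings.* For $y\in\mathcal Y$, take a maximal $1/G$-separated subset of $\{v=y\}$. Divide it into disjoint groups of $a+1$ consecutive points, with at most $a$ points left over. If a group spans an interval of length $H$, Rolle's theorem gives $|v-y|\le CH^a$ on that interval. By (13), at most $Cq^2$ groups have length in any one dyadic range. The subset therefore has at most $Cq^2\log G$ points.

It follows that $\{v\in\mathcal Y\}$ is covered by $q^3$ intervals of length $2/G$. Their endpoints divide $[0,1]$ into $O(q^3)$ intervals $I$. By continuity and (13), each is of one of two types:

(i) $|I|\le2q^2/G$;

(ii) $\delta\le|v|\le2\delta$ on $I$ for some $\delta\ge G^{-a}$, and $|I|\le Cq^2\delta^{1/a}$.

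*Step 4: Oscillatory integrals.* For integers $\nu\ne0$ and $\nu'$, put

$$F_I(\nu,\nu')=\int_Ie^{2\pi i(\nu\phi(x)-\nu'\tilde\phi(x))}dx,\qquad F=F_{[0,1]}.$$

Change variables to $t=\tilde\phi(x)$. Parseval's identity gives $\sum_{\nu'}|F_I|^2\le C|I|$. For type (i), we combine this with $|F_I|\le|I|$ to obtain

$$\sum_{\nu'}|F_I|^{2k}\le C|I|^{2k-1}\le Cq^{4k}G^{1-2k}.$$

For type (ii), the second derivative of $\phi\circ\tilde\phi^{-1}$ at $t$ is $\phi'(x)v(x)/\tilde\phi'(x)^2$. Van der Corput's lemma gives $|F_I|\le C(|\nu|\delta)^{-1/2}$. Since $1/a\le k-1$ and $\omega G^{-a}=G^2$,

$$\sum_{\nu'}|F_I|^{2k}\le Cq^2\delta^{1/a}(|\nu|\delta)^{1-k}\le Cq^2G^{1-2k}(\omega/|\nu|)^{k-1}.$$

Minkowski's inequality over the $O(q^3)$ intervals now yields

$$\sum_{\nu'}|F(\nu,\nu')|^{2k}\le Cq^{10k}G^{1-2k}\max(1,\omega/|\nu|)^{k-1}.$$

Let $t_\nu=\min\{(|\nu|/\omega)^k,\ \omega/|\nu|\}$. Summing over $\nu$, the matrix $\mathbf F=(t_\nu F(\nu,\nu')^k)_{\nu\ne0,\,\nu'}$ has Frobenius norm

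$$\|\mathbf F\|_{\mathrm F}\le Cq^{5k}\omega^{1/2}G^{1/2-k}=Cq^{5k}\omega G^{-\kappa}.\tag{14}$$

*Step 5: Random outer functions.* Put $u=\sum_j\phi(X_j)$ and $\tilde u=\sum_j\tilde\phi(X_j)$. Let $\Psi,\tilde\Psi$ be smooth real functions of period one, with $\int_0^1\Psi=0$. Independence of the coordinates gives

$$E\Psi(u)\tilde\Psi(\tilde u)=\sum_{\nu\ne0}\sum_{\nu'}\frac{\hat\Psi(\nu)}{t_\nu}\,\mathbf F_{\nu\nu'}\,\overline{\hat{\tilde\Psi}(\nu')}.\tag{15}$$

For $\sigma\in\mathbb R^\omega$, define $\Xi_\sigma(t)=\sum_{l=0}^{\omega-1}\sigma_l\varphi(\omega t-l)$ on $[0,1]$ and extend it periodically. It has mean zero. Note that $t_\nu^{-2}\le(\omega/\nu)^{2k}+(\nu/\omega)^2$. Apply Parseval's identity to the same sum with $\varphi_0$, $\varphi'$ and $\varphi$ as the bump. This gives

$$\sum_{\nu\ne0}|\hat\Xi_\sigma(\nu)|^2/t_\nu^2+\sum_\nu|\hat\Xi_\sigma(\nu)|^2\le C\|\sigma\|_2^2/\omega.$$

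By (14) and (15), $E\,\Xi_\sigma(u)\Xi_{\tilde\sigma}(\tilde u)$ is a bilinear form in $(\sigma,\tilde\sigma)$ with Frobenius norm at most $Cq^{5k}G^{-\kappa}$. Take $\sigma,\tilde\sigma$ to be independent vectors of uniform signs. Hypercontractivity and Markov's inequality give the first correlation bound, outside an event of probability $e^{-q}$.

For any signs, $\Psi=\Xi_\sigma^2-\bar\varphi$ has mean zero and period $1/\omega$, and $\|\Psi'\|_\infty\le C\omega$. Hence $\sum|\hat\Psi(\nu)|^2/t_\nu^2\le C$. The second correlation bound follows from (14) and (15).

Draw $M$ independent pairs $(\phi_i,\sigma_i)$. Since $CM^2e^{-q}\log^2G<1$, some realization satisfies all the pairwise bounds.

Given $X_2,\dots,X_k$, the index $u$ has density at least $k$ on an interval of length at least $1/(3k)$. Periodicity of $\Xi_\sigma^2$ then gives $\|h_i\|^2\ge\bar\varphi/4$. Finally, $\|\Xi_\sigma\|_{C^m}\le C\omega^m$. Extend $\phi_i$ to $\mathbb R$ with bounded $C^m$ norm, multiply it by a small constant, and undo that scaling in the argument of $\Xi_i$. This shows that $\pm c\,\omega^{-m}h_i\in\mathcal F$. ∎

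**Proof of Theorem 6:** Fix a small $\varepsilon'>0$. We apply Lemma 1 with $q=\lceil n^{\varepsilon'/(20k)}\rceil$ and put $A=cG^{-m^2}$. Choose a second amplitude $A'$ and the power of two $G$ as follows:

- in Examples 1 and 2, $A'=A$ and $G^{2m^2+\kappa}\asymp n^{1+\varepsilon'}$;
- in Example 3, $A'=1/4$ and $G^\kappa\asymp n^{1+\varepsilon'}$.

*Step 1: The hypotheses.* Under $P_0$, let $D$ and $Y$ be independent uniform signs, independent of $X$. Then $\alpha_0=0$ and $g_0=\eta_0=0$. Under $P_i$, let $D,Y\in\{-1,1\}$ follow the partially linear model with

$$\eta_0=A'h_i,\qquad g_0=-Ah_i,\qquad\alpha_0=\theta:=AA'\bar\varphi .$$

These laws satisfy **C.1–C.3**. The density of $P_i$ with respect to $P_0$ is

$$(1+A'Dh_i)\big(1+Y(\theta D-Ah_i)\big)=1+\Lambda_i,$$

where

$$\Lambda_i=A'Dh_i+(\theta A'-A)Yh_i-AA'DY(h_i^2-\bar\varphi).$$

We have $|\Lambda_i|\le1$ and $E_0[\Lambda_i|X]=0$. The signs $D$, $Y$ and $DY$ are orthonormal under $P_0$. Lemma 1 therefore gives, for $i\ne i'$,

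$$n|E_0\Lambda_i\Lambda_{i'}|\le Cn\,q^{5k+1}A'^2G^{-\kappa}(1+A^2\omega)\le n^{-\varepsilon'/2}.\tag{16}$$

*Step 2: Polynomials cannot separate the hypotheses.* Let $\bar E$ denote expectation when $i$ is uniform and the sample is drawn from $P_i$. The likelihood ratio of this mixture is $1+\sum_{r\ge1}\mathcal L_r$, where

$$\mathcal L_r=\frac1M\sum_i\sum_{|S|=r}\prod_{t\in S}\Lambda_i(X_t,D_t,Y_t).$$

Every monomial of $\mathcal L_r$ has degree between $r$ and $2r$ in the signs. By (16),

$$E_0\mathcal L_r^2=\binom nr\frac1{M^2}\sum_{i,i'}(E_0\Lambda_i\Lambda_{i'})^r\le n^{-r\varepsilon'/2}+n^re^{-q/3}.\tag{17}$$

Let $R=\lfloor\sqrt q\rfloor$, and let $T$ have degree $R$. Write $\|\cdot\|_{p|X}$ for the $L^p$ norm under $P_0$, given all the covariates. Given the covariates, $T^2$ is orthogonal to $\mathcal L_r$ for $r>2R$. For the other terms, Hölder's inequality and hypercontractivity give

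$$|E_0[T^2\mathcal L_r|X]|\le\|T\|_{2+2/R\,|X}^2\,\|\mathcal L_r\|_{R+1\,|X}\le e^2\,\|T\|_{2|X}^2\,R^r\|\mathcal L_r\|_{2|X}.$$

By (17), the expectation of $\sum_{r=1}^{2R}R^r\|\mathcal L_r\|_{2|X}$ tends to zero, because $Rn^{-\varepsilon'/4}\to0$ and $R\log n=o(q)$. Hence there is an event $\mathcal E$ of probability at least $1/2$, determined by the covariates, on which

$$\bar E[T^2|X]\le2E_0[T^2|X]\qquad\text{for every }T\text{ of degree }R.\tag{18}$$

*Step 3: Risk bounds.* For an estimator $T$ of $\alpha_0$ of degree $R$, (18) gives

$$\theta^2/2\le\bar E[\theta^2\mathbf 1_{\mathcal E}]\le2\bar E(T-\theta)^2+4E_0T^2.$$

Its largest mean squared error over $P_0,\dots,P_M$ is therefore at least $\theta^2/12$. We have $\theta\asymp n^{-2\rho(1+\varepsilon')}$ in Example 2 and $\theta\asymp n^{-(1+\varepsilon')m^2/\kappa}$ in Example 3.

For Example 1, take $D$ as the outcome, so that $f_0=Ah_i$ under $P_i$. Apply (18) to $T=\hat f(x)$ and integrate over $x$. The covariates are independent of $i$, so

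$$A^2\bar\varphi/8\le2\bar E\|\hat f-Ah_i\|^2+4E_0\|\hat f\|^2,$$

where $A\asymp n^{-\rho(1+\varepsilon')}$. Taking $\varepsilon'$ small relative to $\varepsilon$, and $c_\varepsilon=\varepsilon'/(50k)$, proves all three bounds. ∎
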